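# The Exact Last-Iterate Constant of Anchored Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored Gradient Descent Ascent with step sizes $c/(K\sqrt{t+\gamma})$ and anchoring weights $\gamma/(t+\gamma)$ is known to have squared gradient norm $\mathcal O(1/t)$ on $K$-smooth convex-concave problems when $c=1$ and $\gamma\ge2$. We ask whether the second player costs the method anything, compared with convex minimization. We show that the leading worst-case constant equals $(\gamma+\frac12)^2/c^2$, its value for a convex function of one variable, if and only if $\gamma\ge c^2+\frac12$. For $(c^2+1)/2\le\gamma<c^2+\frac12$ the order is still $1/t$, but games are strictly harder. For smaller $\gamma$ this order is lost. At $c=1$, $\gamma=2$, our result replaces a constant above $35{,}000$ by the exact value $25/4$, and retuning brings the constant below $2.48$. We also show that the usual pairwise inequalities between iterates cannot certify the exact value.

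## 1 Introduction

Consider the problem $\min_x\max_y L(x,y)$ for a smooth convex-concave function $L$. Anchored Gradient Descent Ascent (GDA) combines a simultaneous gradient step with a pull toward the starting point, an idea that goes back to Halpern (1967). Ryu et al. (2019) introduced the method and obtained rates arbitrarily close to $\mathcal O(1/t)$ for the squared gradient norm. Surina et al. (2026) reached $\mathcal O(1/t)$ with a new schedule, by bounding differences of consecutive iterates. Cai and Zheng (2026) extended that proof to monotone inclusions, and Chen (2026) analyzed anchoring through the residual of a regularized operator. Adding an extragradient step gives the faster order $1/t^2$ (Yoon and Ryu, 2021). Our subject is anchoring on its own.

The schedule of Surina et al. is finely balanced. A gradient step inflates a rotation by a relative amount of order $1/t$, and the anchor damps it by an amount of the same order. Rotations, which arise from the interaction between the players, might therefore affect the leading constant. This suggests a question: *what is the true worst-case constant of Anchored GDA, and when is it larger for games than for convex minimization?*

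We find two sharp thresholds. For the step size of Surina et al., the rate $\mathcal O(1/t)$ holds exactly when $\gamma\ge1$, and the second player costs nothing to leading order exactly when $\gamma\ge3/2$. Between the thresholds, a game can convert the slow drift of the iterates into a fast rotation that survives until the last iterate.

Exact worst cases are known for gradient descent, where Huber functions are extremal (Drori and Teboulle, 2014), and for Halpern's iteration (Lieder, 2021). Suh et al. (2023) found the threshold for the optimal order of the anchored differential equation. It corresponds to our lower threshold as $c\to0$.

Exact worst cases are usually proved by combining inequalities between pairs of iterates. For monotone Lipschitz operators, such inequalities do not guarantee that an interpolating operator exists (Ryu et al., 2020; see Rubbens et al., 2025, for stronger conditions). For Anchored GDA this gap changes the leading constant (Appendix B). Our proof therefore evaluates the operator near long chords of the trajectory, at points the algorithm never queries.

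## 2 Preliminaries

**Notation.** The variables $x$ and $y$ range over Euclidean spaces of arbitrary finite dimension. We write $z=(x,y)$ and $G(z)=(\nabla_xL(z),-\nabla_yL(z))$.

**Assumptions.** A *problem* consists of a differentiable function $L$, a number $K>0$, and distinct points $z_0,z^\star$ with the following properties.

1. *Monotonicity:* $L$ is convex-concave, so $\langle G(z)-G(z'),z-z'\rangle\ge0$.
2. *Smoothness:* $G$ is $K$-Lipschitz.
3. *Solvability:* $G(z^\star)=0$.

**Algorithm.** For $c,\gamma>0$, Anchored GDA is
$$z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t),\qquad \alpha_t=\frac{c}{K\sqrt{t+\gamma}},\quad \beta_t=\frac{\gamma}{t+\gamma}.$$
Surina et al. take $c=1$ and $\gamma\ge2$. The worst case at time $t$ is
$$W_t=\sup\frac{\|G(z_t)\|^2}{K^2\|z_0-z^\star\|^2},$$
where the supremum is over all problems.

## 3 Main Result

Set
$$p=2\gamma,\qquad \theta=2\gamma-1-c^2,\qquad H=\frac{(\gamma+\frac12)^2}{c^2}.$$
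For $\theta>0$, define
$$\ell=\begin{cases}1,&\theta\ge c^2,\\ \sqrt{(1+c^2)(1+\theta)}-c\sqrt\theta,&0<\theta<c^2.\end{cases}$$
In the second case, $\ell$ is the positive root of $\ell^2+2c\sqrt\theta\,\ell=p$. In both cases $1\le\ell\le p$.

**Theorem 3.1 (Last-Iterate Constant).**

1. *If $\theta\ge c^2$, then $tW_t\to H$.*
2. *If $0\le\theta<c^2$, then $H<\liminf tW_t\le\limsup tW_t<\infty$. If also $\theta>0$, then $\limsup tW_t\le(\gamma+\ell/2)^2/c^2$.*
3. *If $\theta<0$, then $tW_t\to\infty$.*
4. *If the supremum is restricted to functions that do not depend on $y$, then $tW_t\to H$ for every $\theta\ge0$.*

The upper bounds come from a sharp form of the iterate-difference lemma of Surina et al.

**Theorem 3.2 (Iterate Differences).** *If $\theta>0$, then uniformly over all problems,*
$$2t\,\|z_{t+1}-z_t\|\le\ell\,\|z_t-z_0\|+o(1)\,\|z_0-z^\star\|.$$
*This fails if $\ell$ is replaced by any smaller number.*

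At $c=1$ and $\gamma=2$, the constant of Surina et al. is at least $(42(\sqrt{12}+1))^2>35{,}000$, whereas $\lim tW_t=25/4$. The choice $c^2=(3+\sqrt{17})/4$, $\gamma=(11+3\sqrt{17})/16$ gives $c\sqrt\theta=\frac12$ and $\ell=(1+\sqrt{17})/4$, so
$$\limsup tW_t\le\frac{107+51\sqrt{17}}{128}<2.48.$$
No choice of $(c,\gamma)$ gives a constant below $2$, because $\theta\ge0$ implies $H\ge(\gamma+\frac12)^2/(2\gamma-1)\ge2$. We do not determine the exact gradient constant in case 2 of Theorem 3.1.

The proof has four steps:

- *Rough bounds:* we obtain the order $1/t$ for all $\theta\ge0$.
- *Removing the drift:* on average, only the oscillating part of a step changes the gradient.
- *Upper bounds:* a potential function turns this fact into the stated constants.
- *Lower bounds:* we build games that convert drift into rotation almost without loss.

We normalize $K=1$ and $z_0=0$, and in Steps 1–3 also $\|z^\star\|=1$. In those steps, implied constants depend only on $c$ and $\gamma$. Write
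$$s=s_t=t+\gamma,\qquad g_t=G(z_t),\qquad \Delta g_t=g_{t+1}-g_t,\qquad \mu_t=\frac{\beta_t}{\alpha_t}=\frac{\gamma}{c\sqrt s},$$
$$r_t=g_t+\mu_tz_t,\qquad d_t=z_{t+1}-z_t=-\alpha_tr_t,\qquad u_t=2s\,d_t=-2c\sqrt s\,r_t.$$

### 3.1 Step 1: Rough Bounds

This step follows the plan of Surina et al. Summation by parts replaces their triangle inequality and reaches the endpoint $\theta=0$.

**Lemma 3.3.** *If $\theta\ge0$, then $\|z_t\|=\mathcal O(1)$, both $\|r_t\|$ and $\|g_t\|$ are $\mathcal O(s^{-1/2})$, and $\|\Delta g_t\|\le\|d_t\|=\mathcal O(s^{-1})$.*

*Proof.* Let $q_t=(1-\beta_t)^2+\alpha_t^2=1-(1+\theta)/s+\gamma^2/s^2$. Monotonicity and smoothness give
$$\|z_{t+1}-z^\star\|\le\sqrt{q_t}\,\|z_t-z^\star\|+\gamma/s.$$
Since $\sqrt{q_t}\le1-1/(4s)$ for large $t$, the iterates are bounded.

Next, square the identity $r_{t+1}+(\mu_t-\mu_{t+1})z_{t+1}=(1-\beta_t)r_t+\Delta g_t$. Monotonicity gives $\langle r_t,\Delta g_t\rangle\le0$, so
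$$\|r_{t+1}\|^2\le(1-\beta_t)^2\|r_t\|^2+\|\Delta g_t\|^2-2(\mu_t-\mu_{t+1})\langle r_{t+1},z_{t+1}\rangle.\tag{1}$$
We have $\|\Delta g_t\|\le\alpha_t\|r_t\|$ and $-2\alpha_{t+1}\langle r_{t+1},z_{t+1}\rangle\le\|z_{t+2}\|^2-\|z_{t+1}\|^2$. With $\Pi_t=\prod_{j<t}q_j\asymp s^{-1-\theta}$, it follows that
$$\frac{\|r_{t+1}\|^2}{\Pi_{t+1}}\le\frac{\|r_t\|^2}{\Pi_t}+k_t\left(\|z_{t+2}\|^2-\|z_{t+1}\|^2\right),\qquad k_t=\frac{\mu_t-\mu_{t+1}}{\alpha_{t+1}\Pi_{t+1}}.$$
Here $k_t\asymp s^\theta$ and $k_{t+1}/k_t=1+\theta/s+\mathcal O(s^{-2})$. Thus $k_0,\dots,k_T$ has total variation $\mathcal O(T^\theta)$, including when $\theta=0$. Summation by parts gives $\|r_T\|^2=\mathcal O(\Pi_TT^\theta)=\mathcal O(1/T)$. The remaining bounds follow from the definitions. ∎

### 3.2 Step 2: Removing the Drift

The estimate $\|\Delta g_t\|\le\|d_t\|$ charges for the whole step. We show that its slowly varying part can be subtracted.

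The first lemma says that $G$ is almost affine along any chord on which monotonicity is almost an equality. It is a monotone-operator version of the approximate affinity of nonexpansive maps (Zarantonello, 1971; Bruck, 1979).

**Lemma 3.4.** *For all points $z,z'$ and all $\kappa\in[0,1]$,*
$$\|G((1-\kappa)z+\kappa z')-(1-\kappa)G(z)-\kappa G(z')\|^2\le4\kappa\,\langle G(z)-G(z'),z-z'\rangle.$$

*Proof.* Let $Q$ be the inner product on the right. Put $\bar z=(1-\kappa)z+\kappa z'$, $\bar g=(1-\kappa)G(z)+\kappa G(z')$ and $e=\bar g-G(\bar z)$. Apply monotonicity between $\bar z+e/2$ and each of $z,z'$, and average with weights $1-\kappa,\kappa$:
$$0\le\kappa(1-\kappa)Q-\tfrac12\langle\bar g-G(\bar z+e/2),e\rangle\le\kappa Q-\tfrac12\|e\|^2+\tfrac14\|e\|^2.\qquad∎$$

Most chords of the trajectory are of this kind. Write $Q(i,j)=\langle g_i-g_j,z_i-z_j\rangle\ge0$.

**Lemma 3.5.** *If $\theta\ge0$, then $\|d_{t+1}-d_t\|=\mathcal O(s^{-3/2})$, and for all $m,T\ge1$,*
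$$\frac1T\sum_{t=T}^{2T}Q(t,t+m)=\mathcal O(m^2T^{-5/2}).$$

*Proof.* For $t\ge T$, let $D_t=z_{t+m}-z_t$, which is $\mathcal O(m/T)$. The update gives
$$D_{t+1}=D_t-\alpha_t(g_{t+m}-g_t)+\big[(\alpha_t-\alpha_{t+m})g_{t+m}-\beta_tD_t+(\beta_t-\beta_{t+m})z_{t+m}\big].$$
By Lemma 3.3 the bracket is $\mathcal O(m/T^2)$. Taking $m=1$ proves the first claim. Squaring gives
$$\|D_{t+1}\|^2\le\|D_t\|^2-2\alpha_tQ(t,t+m)+\mathcal O(m^2/T^3).$$
Sum over $T\le t\le2T$ and use $\alpha_t\asymp T^{-1/2}$. ∎

**Lemma 3.6.** *Let $\theta\ge0$ and $\lambda\in[0,1]$, and set*
$$Y_t=\|\Delta g_t\|^2-\Big\|d_t-\frac{\lambda z_t}{2s}\Big\|^2.$$
*Then $\sum_{t=T}^{T'-1}Y_t\le\mathcal O(T^{-13/12})$ whenever $1\le T\le T'\le2T$.*

*Proof.* Let $n=\lceil T^{1/3}\rceil$ and $N=n^2$. Fix $j\in[T,2T)$ and an index $t$ in the window $[j,j+N)$. The mean step over this window is $\bar d_j=(z_{j+N}-z_j)/N$.

Lemma 3.5 gives $(z_{t+n}-z_t)/n=d_t+\mathcal O(T^{-7/6})$. Hence $z_{t+1}$ is within $\mathcal O(T^{-7/6})$ of $(1-\frac1n)z_t+\frac1nz_{t+n}$. By Lemma 3.4,
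$$\|\Delta g_t\|\le\frac{\|g_{t+n}-g_t\|}{n}+2\sqrt{\frac{Q(t,t+n)}n}+\mathcal O(T^{-7/6}).$$
Now apply Lemma 3.4 at the points $(1-\frac1n)z_{t+n}+\frac1nz_j$ and $(1-\frac1n)z_t+\frac1nz_{j+N}$, and use smoothness between them:
$$\begin{aligned}\Big\|(1-\tfrac1n)(g_{t+n}-g_t)-\frac{g_{j+N}-g_j}{n}\Big\|\le{}&\big\|(1-\tfrac1n)(z_{t+n}-z_t)-n\bar d_j\big\|\\&+2\sqrt{\frac{Q(j,t+n)}n}+2\sqrt{\frac{Q(t,j+N)}n}.\end{aligned}$$
Divide by $n$. We have $\|g_{j+N}-g_j\|/n^2=\mathcal O(T^{-7/6})$, and dropping the factors $1-\frac1n$ costs $\mathcal O(T^{-4/3})$. Together the two displays give $\|\Delta g_t\|\le\|d_t-\bar d_j\|+e_{j,t}$, where
$$e_{j,t}=2\sqrt{\frac{Q(t,t+n)}n}+2\sqrt{\frac{Q(j,t+n)}{n^3}}+2\sqrt{\frac{Q(t,j+N)}{n^3}}+\mathcal O(T^{-7/6}).$$
Fix the offset $t-j$ and average over $j\in[T,2T)$. By Lemma 3.5, each radicand has mean $\mathcal O(nT^{-5/2})$. By Cauchy–Schwarz, $e_{j,t}$ has mean $\mathcal O(T^{-13/12})$.

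Both $\|\Delta g_t\|$ and $\|d_t-\bar d_j\|$ are $\mathcal O(1/T)$, so
$$\|\Delta g_t\|^2\le\|d_t-\bar d_j\|^2+\mathcal O(e_{j,t}/T).$$
Sum over the window. The mean minimizes the sum of squared deviations, so we may replace $\bar d_j$ by $\lambda z_j/(2s_j)$. This vector differs from $\lambda z_t/(2s_t)$ by $\mathcal O(T^{-4/3})$, which we absorb into $e_{j,t}$. Therefore
$$\frac1N\sum_{j=T}^{T'-1}\ \sum_{t=j}^{j+N-1}Y_t\le\mathcal O(T^{-13/12}).$$
The left side differs from $\sum_{t=T}^{T'-1}Y_t$ by $\mathcal O(N)$ boundary terms, each of size $\mathcal O(T^{-2})$. ∎

### 3.3 Step 3: Upper Bounds

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Lemma 3.3 shows that $tW_t$ is bounded for $\theta\ge0$. Suppose now that $\theta>0$, and define
$$V_t=\|u_t\|^2-\ell^2\|z_t\|^2.$$
Multiply (1) by $4c^2(s+1)$ and use $\langle r_{t+1},z_{t+1}\rangle=\langle r_t,z_t\rangle+\mathcal O(1/s)$. This gives
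$$\|u_{t+1}\|^2\le\|u_t\|^2+\frac{(1-p)\|u_t\|^2+p\langle u_t,z_t\rangle}{s}+4c^2s\|\Delta g_t\|^2+\mathcal O(s^{-3/2}).\tag{2}$$
Also, $\|z_{t+1}\|^2=\|z_t\|^2+\langle u_t,z_t\rangle/s+\mathcal O(s^{-2})$ and $4s\|\Delta g_t\|^2=\|u_t-\lambda z_t\|^2/s+4sY_t$. Hence
$$V_{t+1}-V_t\le\frac{B_t}{s}+4c^2sY_t+\mathcal O(s^{-3/2}),$$
where
$$B_t=-\theta\|u_t\|^2+(p-\ell^2-2c^2\lambda)\langle u_t,z_t\rangle+c^2\lambda^2\|z_t\|^2.$$
We choose $\lambda$ according to the regime.

- If $\theta\ge c^2$, take $\lambda=1$. The middle coefficient is $\theta-c^2\ge0$. Using $2\langle u_t,z_t\rangle\le\|u_t\|^2+\|z_t\|^2$, we get $B_t\le-(\gamma-\frac12)V_t$.
- If $\theta<c^2$, take $\lambda=\ell\sqrt\theta/c$. The equation for $\ell$ and the inequality $c^2/\theta+2c^2>p$ show that $\lambda<1$. The middle coefficient vanishes, and $B_t=-\theta V_t$.

In either case there is $\kappa\in(0,\gamma)$ such that
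$$V_{t+1}\le(1-\kappa/s)V_t+4c^2sY_t+\mathcal O(s^{-3/2}).\tag{3}$$

Multiply (3) by $\Lambda_{t+1}$, where $\Lambda_t=\prod_{j<t}(1-\kappa/s_j)^{-1}\asymp s^\kappa$, and sum over $1\le t<T$. Split the sum into blocks $[2^j,\min\{2^{j+1},T\})$. The weights $s\Lambda_{t+1}$ are positive and increasing, and Lemma 3.6 bounds from above every tail sum of $Y_t$ within a block. By summation by parts, block $j$ contributes at most $\mathcal O(2^{j(\kappa-1/12)})$. Consequently
$$V_T\le\mathcal O(T^{-\kappa})\sum_{0\le j\le\log_2T}2^{j(\kappa-1/12)}=o(1).$$
Thus $\|u_t\|\le\ell\|z_t\|+o(1)$, which is the inequality in Theorem 3.2.

To pass to the gradient, let $\hat g=-2c\sqrt s\,g_t=u_t+pz_t$. Since $\ell\le p$,
$$\begin{aligned}(p+\ell)\langle\hat g,z_t\rangle-\|\hat g\|^2&=p\ell\|z_t\|^2-(p-\ell)\langle u_t,z_t\rangle-\|u_t\|^2\\&\ge(\ell\|z_t\|-\|u_t\|)(p\|z_t\|+\|u_t\|)\ \ge\ -o(1).\end{aligned}$$
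Monotonicity gives $\langle\hat g,z_t\rangle\le\langle\hat g,z^\star\rangle\le\|\hat g\|$. Therefore $\|\hat g\|\le p+\ell+o(1)$, and $\limsup tW_t\le(\gamma+\ell/2)^2/c^2$.

Finally, suppose that $L$ does not depend on $y$ and that $\theta\ge0$. Gradients of smooth convex functions are cocoercive, so $\langle\Delta g_t,d_t\rangle\ge\|\Delta g_t\|^2$. Once $\alpha_t\le2(1-\beta_t)$, the cross term discarded in (1) absorbs $\|\Delta g_t\|^2$, and this term disappears from (2). Then (3) holds for large $t$ with $\ell=1$, $\kappa=\gamma-\frac12$ and no $Y_t$ term. The same argument gives $\limsup tW_t\le H$. ∎

### 3.4 Step 4: Lower Bounds

Our building block is a *gate*. It slows a drifting coordinate from speed $v_-$ to speed $v_+$, and transfers nearly all of $v_-^2-v_+^2$ to a rotation. Appendix A gives the construction.

**Lemma 3.7.** *Let $v_->v_+>0$, $0<\rho<(v_-^2-v_+^2)^{1/2}$ and $\eta>0$. There exist $X>0$, $\bar\rho>\rho$, and a convex-concave function $f:\mathbb R^2\to\mathbb R$ with $\eta$-Lipschitz gradient, such that:*

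*(a) $\nabla f(x,0)=0$ for $x\le0$, and $\nabla f(x,y)=(v_--v_+,0)$ for $x\ge X$ and $|y|\le\bar\rho$.*

*(b) Started at the origin, the system*
$$\dot x=v_--f_x(x,y),\qquad\dot\xi=-y,\qquad\dot y=\xi+f_y(x,y)\tag{4}$$
*reaches a point with $x>X$ and $\rho<|\xi+iy|<\bar\rho$.*

Given a positive, continuous, nonincreasing function $a$ on $[0,1]$, put
$$w(\sigma)=\sigma^{-p}\int_0^\sigma\tau^pa(\tau)\,d\tau,\qquad\mathcal E=-\int_0^12\sigma^{2+2\theta}w'(\sigma)\,da(\sigma).$$
We call $a$ a *profile* if $w'=a-pw/\sigma$ is bounded below by a positive constant. In the next lemma, $a(\sigma)$ and $w(\sigma)$ are the rescaled force and the position of the drifting coordinate at time $\sigma^2T$.

**Lemma 3.8.** *Let $\theta>-1$ and let $a$ be a profile. There are problems indexed by $T$, with $K=1$ and $z_0=0$, for which $\|z_T\|$ and $\|z^\star\|$ tend to $w(1)$, and*
$$\liminf4c^2T\|g_T\|^2\ge a(1)^2+\mathcal E,\qquad\liminf\|u_T\|^2\ge w'(1)^2+\mathcal E.$$
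*If $a$ is constant, these are minimization problems in one variable.*

*Proof.* By a diagonal argument, it suffices to obtain the conclusions up to an arbitrarily small error. This allows two reductions.

First, we may use a $(1+\eta)$-smooth function with $\eta$ small. Indeed, the run with parameter $c$ on $L/(1+\eta)$ is the run with parameter $c/(1+\eta)$ on $L$, and $\mathcal E$ is continuous in $c$.

Second, we may approximate $a$ uniformly by a step function with values $a_0>\dots>a_J$ and jumps at $0<\sigma_1<\dots<\sigma_J<1$. This approximates $w$ and $w'$ uniformly. Write $v_j^\pm=w'(\sigma_j\pm)>0$, so that $v_j^--v_j^+=a_{j-1}-a_j$. Then $\mathcal E$ is approximated by the Riemann–Stieltjes sum
$$\sum_j\sigma_j^{2+2\theta}\big((v_j^-)^2-(v_j^+)^2\big).$$

Take gates $f_j$ for the speeds $v_j^\pm$, with $(\eta/J)$-Lipschitz gradients and with $\rho_j^2$ close to $(v_j^-)^2-(v_j^+)^2$. Set $S=2c\sqrt T$ and
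$$L(x,\xi;y)=-\frac{a_0x}S+\frac12\big(x-w(1)-\eta\big)_+^2+\sum_{j=1}^J\Big[\xi_jy_j+S^{-2}f_j\big(S(x-w(\sigma_j)),Sy_j\big)\Big].$$
This function is convex in $(x,\xi)$, concave in $y$, and $(1+\eta)$-smooth. For large $T$ it has a saddle point at $x=w(1)+\eta+a_J/S$, $\xi=y=0$. We follow the trajectory by induction on the gates.

*Between gates.* Let $h_0=0$ and $h_{t+1}=(1-\beta_t)h_t+\alpha_t$. The sequence $2c\sqrt s/(p+1)$ satisfies this recursion up to $\mathcal O(s^{-3/2})$, so
$$h_t=\frac{2c\sqrt s}{p+1}+\mathcal O(1).\tag{5}$$
While $\partial_xL=-a_j/S$, each step multiplies $x_t-a_jh_t/S$ by $1-\beta_t$. It follows that $x_t=w(\sqrt{t/T})+o(1)$ uniformly on this stretch. Since $\mu_t$ decreases,
$$a_j/S-\mu_{t+1}x_{t+1}\ge(1-\beta_t)(a_j/S-\mu_tx_t).$$
So once $x_t$ leaves a gate moving forward, it does not return. By (a), the pairs $(\xi_k,y_k)$ belonging to later gates remain zero.

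*Crossing gate $j$.* The coordinate $x_t$ first reaches $w(\sigma_j)$ at time $(\sigma_j^2+o(1))T$. Over the next $\mathcal O(\sqrt T)$ steps,
$$a_{j-1}-S\mu_tw(\sigma_j)=v_j^-+o(1).$$
In the variables $S(x-w(\sigma_j),\xi_j,y_j)$, the algorithm is therefore Euler's scheme for (4). Its steps $\alpha_t$ tend to zero, it starts within $o(1)$ of the origin, and its vector field is perturbed by $o(1)$ on bounded sets. The field in (4) is Lipschitz, so the scheme converges on bounded time intervals. By (b), the iterate leaves the gate after $\mathcal O(\sqrt T)$ steps, moving forward, with $\rho_j<S|\xi_j+iy_j|<\bar\rho_j$.

*After gate $j$.* Each step multiplies $\xi_j+iy_j$ by $1-\beta_t+i\alpha_t$. The squared modulus of this factor is $1-(1+\theta)/s+\mathcal O(s^{-2})<1$, so (a) continues to apply. At time $T$,
$$S^2|\xi_j+iy_j|^2\ge\rho_j^2\sigma_j^{2+2\theta}-o(1).$$

The quadratic term of $L$ stays inactive up to time $T$. At that time, the $x$-components of $Sg_T$ and $u_T$ are $-a_J$ and $w'(1)+o(1)$. Each rotating pair adds $S^2|\xi_j+iy_j|^2+o(1)$ to both squared norms, and contributes $o(1)$ to $z_T$. ∎

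*Proof of the lower bounds in Theorems 3.1 and 3.2.* A constant profile has $w(1)=w'(1)=a(1)/(p+1)$. For $\theta\ge0$, Lemma 3.8 gives $\liminf tW_t\ge H$, already for minimization. It also shows that $\ell$ cannot be reduced when $\ell=1$. This completes cases 1 and 4.

For the rest, fix $\lambda\in(0,1)$ and $0<b_0<b\le1$. Let $a(\sigma)=(p+\lambda)\sigma^{\lambda-1}$ on $[b_0,b]$, extended by constants on both sides. Then $w(\sigma)\le\sigma^\lambda$ on $[0,b]$, so $w'\ge\lambda\sigma^{\lambda-1}$ on $[b_0,b]$. On $[0,b_0]$ we have $w'=a/(p+1)$. On $[b,1]$, $w'$ lies between $w'(b)$ and $a(1)/(p+1)$. Thus $a$ is a profile. With $\nu=(1-\lambda)/(p+\lambda)$,
$$w(1)\le\frac{a(1)}{p+1}\big(1+\nu b^{p+1}\big),\qquad\mathcal E\ge2\lambda(1-\lambda)(p+\lambda)\int_{b_0}^b\sigma^{2\theta+2\lambda-1}\,d\sigma.$$
We apply Lemma 3.8 and then let $b_0\to0$.

*Case 2.* For $0\le\theta<c^2$ we obtain
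$$\liminf tW_t\ge H\cdot\frac{1+\frac{\nu\lambda}{\theta+\lambda}\,b^{2\theta+2}}{(1+\nu b^{p+1})^2}.$$
The condition $\theta<c^2$ is equivalent to $2\theta+2<p+1$, so the fraction exceeds $1$ for small $b$.

*Case 3.* If $-1<\theta<0$, take $\lambda=-\theta$ and $b=1$. Then $\mathcal E\to\infty$ while $w(1)\le1$, so $tW_t\to\infty$. If $\theta\le-1$, choose $0<c'<c$ with $2\gamma-1<c'^2<2\gamma$. Every $1$-smooth function is also $(c/c')$-smooth, so $W_t(c,\gamma)\ge(c'/c)^2W_t(c',\gamma)$, and the previous case applies.

*Sharpness of $\ell$ for $0<\theta<c^2$.* Take $b=1$ and $\lambda=\ell\sqrt\theta/c$. Then $w(1)\le1$, and our lower bound on $w'(1)^2+\mathcal E$ tends to
$$\lambda^2+\frac{\lambda(1-\lambda)(p+\lambda)}{\theta+\lambda}=\frac{\lambda(p-c^2\lambda)}{\theta+\lambda}=\ell^2.$$
The last equality uses $p=\ell^2+2c^2\lambda$ and $c^2\lambda^2=\theta\ell^2$. ∎

## 4 Note on AI Contribution and Verification

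An AI model developed and wrote these arguments. Unlike the result of Surina et al., they have not been checked in a proof assistant. No step relies on numerical experiments.

## Appendix A: Construction of the Gates

*Proof of Lemma 3.7.* We prescribe a trajectory in which a weak periodic force drives the rotation at resonance, and then construct $f$ around it.

Fix $A_1$ with $\rho<A_1<(v_-^2-v_+^2)^{1/2}$. Choose $\delta\in(0,\frac12)$ so small that
$$A_1^2+4\delta A_1(A_1+2)<v_-^2-v_+^2.\tag{6}$$
Let $A$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $A_1$ on $[1,\infty)$. Let $\chi\ge0$ be smooth, even and $2\pi$-periodic, supported where $\cos\tau\ge1-\delta$, with $\int_{-\pi}^\pi\chi(\tau)\cos\tau\,d\tau=\pi$.

Let $P$ be a periodic solution of $P''(\tau)=\chi(\tau-\pi)-\chi(\tau)$. Then $P(\tau)e^{-i\tau}$ has mean $1$, $|P''|$ has mean at most $2$, and
$$-P''(\tau)\cos\tau\ge(1-\delta)|P''(\tau)|.\tag{7}$$
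From now on these choices are fixed, and $\varepsilon>0$ is small.

*The trajectory.* On $[0,1/\varepsilon]$, let $\varphi(\tau)=\varepsilon A'(\varepsilon\tau)P(\tau)$. Let $\zeta=\xi+iy$ solve $\dot\zeta=i(\zeta+\varphi)$ with $\zeta(0)=0$. Integration by parts gives
$$\zeta(\tau)=ie^{i\tau}\int_0^\tau e^{-i\tau'}\varphi(\tau')\,d\tau'=ie^{i\tau}A(\varepsilon\tau)+\mathcal O(\varepsilon).$$
In particular, $y=A(\varepsilon\tau)\cos\tau+\mathcal O(\varepsilon)$ and $|\dot\zeta|=A(\varepsilon\tau)+\mathcal O(\varepsilon)$. Define
$$D(\tau)=\varepsilon\big[\delta(A_1+2)A'(\varepsilon\tau)|P''(\tau)|+\delta'\big],\qquad v(\tau)^2=v_-^2-|\dot\zeta(\tau)|^2-2\int_0^\tau D,$$
with the constant $\delta'$ chosen so that $v(1/\varepsilon)^2=v_+^2$.

By (6), $\delta'$ stays between two positive constants as $\varepsilon\to0$. Hence $v^2\ge v_+^2-\mathcal O(\varepsilon)$, and we take $v>0$. Differentiating gives $v\dot v=-\dot\varphi\dot y-D=\mathcal O(\varepsilon)$. Set $x(\tau)=\int_0^\tau v$ and $X=x(1/\varepsilon)$.

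*The function.* Define $F$, $B$ and $\Phi'$ on $[0,X]$ by
$$F(x(\tau))=\varphi(\tau),\qquad B(x(\tau))=A(\varepsilon\tau)+\delta,\qquad\Phi'(x(\tau))=v_--v(\tau)-F'(x(\tau))\,y(\tau),$$
and extend all three by constants. Then $F$ vanishes outside $[0,X]$, while $\Phi'$ equals $0$ on the left and $v_--v_+$ on the right. The functions $F,F',F'',B',B''$ are $\mathcal O(\varepsilon)$. Using $F'=\dot\varphi/v$, we find on $(0,X)$ that
$$F''=\frac{\varepsilon A'(\varepsilon\tau)P''(\tau)}{v^2}+\mathcal O(\varepsilon^2),\qquad\Phi''=\frac D{v^2}-F''\,y(\tau).$$
By (7) and the definition of $D$,
$$\Phi''\ge(B+\delta)|F''|+\frac{\varepsilon\delta'}{v^2}-\mathcal O(\varepsilon^2).\tag{8}$$

Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[\delta,\infty)$. With $M=\max|F|$, set
$$f(x,y)=\Phi(x)+F(x)y-(M+F(x))\,\Psi(y-B(x))-(M-F(x))\,\Psi(-y-B(x)).$$
This function is continuously differentiable and concave in $y$. For $0<x<X$, uniformly in $y$,
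$$f_{xx}=\Phi''+F''\cdot\big[y-\Psi(y-B)+\Psi(-y-B)\big]+\mathcal O(\varepsilon^2).$$
The bracket has absolute value at most $B+\delta$, so (8) gives $f_{xx}\ge0$ for small $\varepsilon$. Outside $[0,X]$ we have $f_{xx}=0$. Thus $f$ is convex in $x$. All its second derivatives are uniformly $\mathcal O(\varepsilon)$, so its gradient is $\eta$-Lipschitz for small $\varepsilon$.

Where $|y|\le B(x)$, we have $f=\Phi(x)+F(x)y$. This proves (a) with $\bar\rho=A_1+\delta$. The prescribed trajectory stays in this region, so it solves (4). After time $1/\varepsilon$ it continues with $\dot x=v_+$ and $|\zeta|=A_1+\mathcal O(\varepsilon)$, which proves (b). ∎

## Appendix B: Pairwise Inequalities Do Not Suffice

**Lemma B.1.** *For all $c,\gamma>0$ there is $\delta>0$ with the following property. For each $T$ there are pairs $(z_t,g_t)_{t\le T}$ and $(z^\star,0)$ of vectors in $\mathbb R^3$ that obey the update rule, any two of which satisfy the monotonicity and $1$-Lipschitz inequalities, and for which*
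$$\frac{T\|g_T\|^2}{\|z_0-z^\star\|^2}\to(1+\delta^2)H.$$

*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $S=2c\sqrt T$ and $\omega=3\sqrt\gamma/c$. With $h_t$ as in (5), put
$$z_t=(h_t/S,\ \zeta_t),\qquad g_t=(-1/S,\ -i\omega\zeta_t),\qquad\zeta_{t+1}=(1-\beta_t+i\omega\alpha_t)\zeta_t+\beta_t\zeta_0.$$
The update rule holds, and monotonicity between iterates holds with equality.

Since $\omega^2\alpha_t^2=9\beta_t$, the multiplier of $\zeta_t$ has modulus at least $1+2\beta_t$. By induction, $|\zeta_t|$ is nondecreasing. Scale $\zeta_0\ne0$ so that $\omega|\zeta_T|=\delta/S$.

The ratio $(h_{t+1}-h_t)/\alpha_t=1-\mu_th_t$ is positive, because $1-\mu_{t+1}h_{t+1}>(1-\beta_t)(1-\mu_th_t)$. By (5) it tends to $1/(p+1)$. Hence, for a small $\delta$ independent of $T$,
$$\|g_{t+1}-g_t\|\le\frac{(\omega\alpha_t+2\beta_t)\delta}{S}\le\frac{h_{t+1}-h_t}{S}.$$
Summing gives the Lipschitz inequality between any two iterates.

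Finally, take $z^\star=((h_T+1+\delta)/S,\,0)$. Then $\langle g_t,z_t-z^\star\rangle\ge0$ and $\|g_t\|\le(1+\delta)/S\le\|z_t-z^\star\|$. The limit follows from $T\|g_T\|^2=(1+\delta^2)/(4c^2)$ and $\|z_0-z^\star\|\to1/(p+1)$. ∎
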